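# The Limit and the Exact Breakdown Point of Kernel-Based Robust Markov Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based robust Markov subsampling (KRMS) alternates between a Metropolis sampler that favors small residuals and a kernel ridge fit on the sampled points. We ask what this loop converges to and how much contamination it can remove. For large samples, we show that it follows a deterministic recursion, which converges linearly from every starting point to a unique limit. Under contamination of the responses, the bias of this limit is bounded over all contaminating distributions if and only if the contamination level is below $(3-\sqrt5)/2\approx0.382$. We obtain the corresponding threshold when covariates are also contaminated, and an excess risk bound that does not depend on the size of the outliers. The gap to $1/2$ arises because KRMS discards rejected moves. Weighting each sampled point by its holding time, capped at $\ell$, brings the threshold within $2^{-\ell-2}$ of $1/2$ at essentially no cost. For arbitrary kernels with constant kernel norm, including finite-rank ones, the worst-case threshold for fixed points is $0.3583\ldots$, which we determine in closed form.

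## 1 INTRODUCTION

Large datasets are rarely clean, and kernel regression on them is both expensive and sensitive to outliers. Robust subsampling addresses both difficulties by fitting the model on a small subset chosen to avoid suspicious points. Suspicion is measured by residuals, however, and the residuals come from a fit that is itself contaminated. The natural response is to repeat the selection and the fit. Robustness then depends on whether this feedback corrects the first fit or preserves its error.

The closest earlier work falls into three groups.

(i) Markov subsampling for linear regression (Gong et al., 2020; 2022) builds a Metropolis acceptance rule from a pilot fit. The KRMS method [KRMS] extends this to a reproducing kernel Hilbert space (RKHS) and iterates it. Its theory treats one round with the scores held fixed. It shows that contamination decreases if outliers have smaller average inverse scores, and bounds the excess risk in terms of the contamination $\theta'$ that remains. It does not determine how small $\theta'$ becomes, and it examines convergence of the loop by simulation.

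(ii) Reweighted kernel regression with a fixed weight function has been analyzed through convergence and influence functions (Debruyne et al., 2010).

(iii) In linear models, reweighted least squares with a designed smoothing schedule converges globally (Mukhoty et al., 2019; Peng et al., 2022). For Gaussian designs with noise of level $\sigma$, Mukhoty et al. obtain finite-sample error $O(\sigma)$ at contamination levels up to about $0.08$.

These results do not cover the KRMS loop, whose weight function turns out to depend on the whole distribution of the current residuals. The reason is that the algorithm records only accepted candidates. Its sample therefore follows the accepted-state chain (Douc & Robert, 2011), and not the inverse-score law of Theorem 1 in [KRMS]. The resulting update is a reweighted least squares step for a Huber score whose threshold is itself a random residual.

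We make three contributions. First, we identify the large-sample form of the loop, allowing all rounds to reuse the same data, and prove that it converges globally at a linear rate. Second, we find its exact breakdown point, bound its bias below that point, and show how to move that point toward $1/2$. Third, we determine how far the threshold can fall when the RKHS is not rich, through a sharp inequality for two independent copies of a random variable. It is classical that estimating a scale together with a location can lower the breakdown point (Huber, 1981). Here the sampler introduces such a scale implicitly.

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. Tools and proofs are in Appendices A and B.

## 2 PRELIMINARIES

### 2.1 CONTAMINATED REGRESSION MODEL

We observe $N$ independent points $z=(x,y)$ from Huber's model $\mathcal P=(1-\theta)\mathcal F+\theta\mathcal Q$, where $0\le\theta<1/2$ and $x$ lies in a compact set $\mathbb X\subset\mathbb R^p$. Their empirical law is $\mathcal P_N$. A subscript $X$ denotes a covariate marginal. Under the clean law $\mathcal F$,
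$$y=f_0(x)+\epsilon,\qquad \mathbb E_{\mathcal F}(\epsilon\mid x)=0,\qquad \mathbb E_{\mathcal F}(|\epsilon|\mid x)\le\sigma .$$

Let $q$ be the density of the absolutely continuous part of $\mathcal Q_X$ with respect to $\mathcal F_X$, and put $\rho=\operatorname{ess\,sup}q$. Contamination of the responses alone means $\mathcal Q_X=\mathcal F_X$, so that $\rho=1$. Outliers whose covariates fall outside the clean support do not contribute to $\rho$.

### 2.2 KERNEL RIDGE REGRESSION

Let $K$ be a continuous kernel with RKHS $\mathcal H$. Given points $z_t$ with weights $\mu_t$, the fit is
$$\arg\min_{g\in\mathcal H}\ \frac{\sum_t\mu_t\{y_t-g(x_t)\}^2}{\sum_t\mu_t}+\lambda\|g\|_K^2. \tag{1}$$
Up to a constant factor, the kernel norm used by KRMS is $d_N(x)=\{\mathcal P_NK(\cdot,x)^2\}^{1/2}$. Its population version is $d(x)=\{\mathcal PK(\cdot,x)^2\}^{1/2}$.

**Condition 1.** Under $\mathcal F$ and $\mathcal Q$, we have $|y|\le M$, and $y$ has a conditional density given $x$ bounded by $B$.

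**Condition 2.** $0<d_-\le d(x)\le d_+$ on $\mathbb X$.

**Condition 3.** $\mathcal H$ is dense in $L^2(\mathcal P_X)$.

Gaussian and Laplacian kernels satisfy Conditions 2 and 3. The constants $M$ and $B$ may depend on $\mathcal Q$. We write $[f]$ for the truncation of $f$ to $[-M,M]$, and set
$$\mathcal I=\{f:\|f\|_{L^\infty(\mathcal P_X)}\le M\},\qquad \|f\|_d=\|f/d\|_{L^\infty(\mathcal P_X)}.$$

## 3 METHODOLOGIES

We study a family of algorithms indexed by an integer $\ell\ge1$. All draws from the data are uniform and with replacement.

---
**Algorithm 1** KRMS with holding times capped at $\ell$

1. **Input:** subsample size $n$, burn-in $t_0$, penalty $\lambda$, floor $\tau\ge0$.
2. Compute $\hat f^{(0)}$ from (1), using $n$ draws with unit weights.
3. For $k=1,2,\dots$:
   - Set $\hat w(z)=\max\{\tau,\ |y-\hat f^{(k-1)}(x)|/d_N(x)\}$ and draw $z_1$.
   - For $t=1,\dots,t_0+n$, draw candidates $z^*$ until one is accepted, each with probability $\min\{1,\hat w(z_t)/\hat w(z^*)\}$. Call the accepted one $z_{t+1}$. If $G_t$ candidates were needed, set $\mu_t=\min(G_t,\ell)$.
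   - Compute $\hat f^{(k)}$ from (1), using $(z_t,\mu_t)$ for $t_0<t\le t_0+n$.
---

**Remark 1.** *(i) The case $\ell=1$, $\tau=0$ is Algorithm 1 of [KRMS], run for a prescribed number of rounds. (ii) A positive floor enforces the lower bound on the scores that [KRMS] assumes. (iii) Taking $\ell>1$ only requires counting the candidates. The linear system remains $n\times n$.*

To describe one round at the population level, let $\Phi(a)=1-(1-a)^\ell$. For a function $f$ and $s>0$, define
$$w_f(z)=\frac{|y-f(x)|}{d(x)},\qquad a_f(s)=\mathbb E_{\mathcal P}\frac{s}{s\vee w_f},\qquad h_f(s)=\frac{\Phi(a_f(s))}{s}. \tag{2}$$
Thus $a_f(s)$ is the acceptance rate from a state with score $s$. Let $\mathcal P_f$ be the probability law proportional to $h_f(w_f)\,d\mathcal P$. Its regression function and its contamination level are
$$Tf(x)=\frac{\mathbb E_{\mathcal P}\{y\,h_f(w_f)\mid x\}}{\mathbb E_{\mathcal P}\{h_f(w_f)\mid x\}},\qquad \theta'(f)=\frac{\theta\,\mathbb E_{\mathcal Q}h_f(w_f)}{\mathbb E_{\mathcal P}h_f(w_f)}.$$
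The population recursion is $f^{(0)}=\mathbb E_{\mathcal P}(y\mid x)$ and $f^{(k)}=Tf^{(k-1)}$.

## 4 THEORETICAL RESULTS

### 4.1 VALIDITY OF THE POPULATION RECURSION

We first show that the recursion describes the actual algorithm.

**Theorem 1.** *Suppose that Conditions 1–3 hold. Let $n,N\to\infty$ and $\lambda\to0$, and assume one of the following:*

*(a) $\tau\to0$, $N\lambda\tau^4\to\infty$ and $n\lambda^{5/2}/\log(1/\tau)\to\infty$;*

*(b) $\tau=0$, $t_0\le n$, $N\ge n^9$ and $n\lambda^{5/2}/\log n\to\infty$.*

*Then, for every fixed $k$,*
$$\big\|[\hat f^{(k)}]-f^{(k)}\big\|_{L^2(\mathcal P_X)}\to0\quad\text{in probability}.$$
*For $k\ge1$, the weighted share of contaminated points in the $k$-th subsample tends to $\theta'(f^{(k-1)})$ in probability.*

Case (a) allows any $N\ge n$, for example with $\lambda=n^{-1/3}$ and $\tau=n^{-1/7}$. Case (b) shows that the limit is not produced by the floor.

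### 4.2 GLOBAL CONVERGENCE

**Theorem 2.** *Under Conditions 1 and 2, $T$ has exactly one fixed point $f_*$ in $\mathcal I$. There is $c\in(0,1)$, depending on $\mathcal P$, $K$ and $\ell$, such that*
$$\|Tf-f_*\|_d\le(1-c)\|f-f_*\|_d\qquad\text{for all }f\in\mathcal I .$$

Theorem 2 needs no separation between clean points and outliers. A poor pilot is eventually forgotten. So is a good one, which means that a robust pilot cannot improve the limit.

### 4.3 GENERALIZATION BOUND AND BREAKDOWN POINT

By Theorems 1 and 2, if $n\to\infty$ and then $k\to\infty$, the excess risk of $[\hat f^{(k)}]$ under $\mathcal F$ tends to $\|f_*-f_0\|^2_{L^2(\mathcal F_X)}$. This quantity is governed by the single number
$$R=\frac{\theta\rho}{(1-\theta)(1-\theta^\ell)} .$$
Write $s_0=\sigma/d_-$ and $V=\|(f_*-f_0)/d\|_{L^\infty(\mathcal F_X)}$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold and $R<1$.*

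*(i) We have $V\le3s_0/(1-R)$.*

*(ii) If $\epsilon$ is symmetric and unimodal given $x$, then $V\le 3s_0R/(1-R)$. Hence*
$$\|f_*-f_0\|^2_{L^2(\mathcal F_X)}\le9\sigma^2\Big(\frac{d_+}{d_-}\Big)^2\Big(\frac R{1-R}\Big)^2 .$$

*(iii) If $\mathcal Q_X\ll\mathcal F_X$, and $|y-f_0(x)|\ge m\,d(x)$ under $\mathcal Q$ for some $m>V$, then*
$$\theta'(f_*)\le\frac{\theta\,(V+2s_0)}{(1-\theta)^2(m-V)} .$$

These bounds involve neither $M$ nor $B$. For $\rho=1$ and small $\theta$, the excess risk in (ii) is $O(\sigma^2\theta^2)$. Part (iii) says that distant outliers are removed almost entirely.

The condition $R<1$ is sharp. Take a set $A$ with $\mathcal F_X(A)=1/\rho$. Let $\mathcal Q_m$ be the law of $(x,y+m\,d(x))$ when $(x,y)\sim\mathcal F(\cdot\mid x\in A)$. The function $d$ does not depend on $m$.

**Theorem 4.** *Let $\mathcal Q=\mathcal Q_m$, and suppose that Conditions 1 and 2 hold, $R\ge1$, and $\beta:=\theta\rho/(1-\theta)<1$. Put $o_*=1-(1-\beta)^{1/\ell}/\theta$, which is positive exactly when $R>1$. As $m\to\infty$,*
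$$f_*-f_0=\{t_m\mathbf 1_A+O(1)\}\,d\quad\text{uniformly},\qquad t_m\to\infty,\qquad \frac{t_m}m\to\frac{o_*}{1+o_*}.$$
*If $\rho=1$, then $\theta'(f_*)\to o_*/(1+o_*)$. If $\rho>1$, then $\theta'(f_*)=O(1/m)$.*

**Corollary 1.** *(Breakdown point) Fix $\mathcal F$ and $K$, and let $\mathcal Q$ range over the laws with $\mathcal Q_X=\mathcal F_X$, under Conditions 1 and 2. Then $\sup_{\mathcal Q}\|f_*-f_0\|_{L^2(\mathcal F_X)}$ is finite if and only if $\theta<\theta_\ell$, where $\theta_\ell\in(0,1/2)$ solves $\theta=(1-\theta)(1-\theta^\ell)$. In particular,*
$$\theta_1=\frac{3-\sqrt5}2,\qquad \frac12-\theta_\ell\le2^{-\ell-2}.$$

**Remark 2.** *A nearly clean subsample does not certify an accurate fit. In Theorem 4 with $\rho>1$ and $R>1$, the excess risk has order $m^2$, while $M^2\theta'=O(m)$. The sampler avoids the region $A$, including its clean points. A bound of the form $o(1)+48M^2\theta'$, as in Theorem 8 of [KRMS], therefore cannot hold for the algorithm in the regime of Theorem 1. That bound is derived with the clean part of the subsample distributed as $\mathcal F$.*

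### 4.4 ARBITRARY KERNELS

If $\lambda$ is fixed or Condition 3 fails, the population form of one round is
$$T_\lambda f=\arg\min_{g\in\mathcal H}\int\{y-g(x)\}^2\,d\mathcal P_f+\lambda\|g\|_K^2 .$$
Errors at different covariate values are now tied together, and the threshold can be lower. Define
$$c_*=\Big(1+\tfrac12e^{-2\pi/\sqrt{27}}\Big)^{-1}=0.8701\ldots$$

**Theorem 5.** *Let $\ell=1$. Suppose that Condition 1 holds, $d$ is a positive constant, $f_0\in\mathcal H$, and $\mathcal Q_X\le\rho\,\mathcal F_X$.*

*(i) For every $\lambda>0$, $T_\lambda$ has a fixed point. If $\theta\rho<c_*(1-\theta)^2$, every fixed point $f$ satisfies*
$$\|f-f_0\|_{L^1(\mathcal F_X)}\le\frac{\sigma+\lambda B\|f_0\|_K^2}{c_*(1-\theta)^2-\theta\rho}.$$

*(ii) If $\theta>c_*(1-\theta)^2$, there is a model satisfying these assumptions, with the linear kernel and $f_0=0$, in which the following holds. For every sufficiently small $\lambda>0$, the $L^1$ errors of the fixed points are unbounded over response contaminations with $B=1/2$.*

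The kernel norm is constant, for example, for the linear kernel with an isotropic design on a sphere, and for translation-invariant kernels with the uniform design on a torus. Over all models with constant kernel norm, the worst-case threshold for response contamination is the root $0.3583\ldots$ of $\theta=c_*(1-\theta)^2$.

## 5 AN EXACTLY SOLVABLE EXAMPLE

A noise-free calculation shows the mechanism. Let $d$ be constant, let clean responses equal $0$, and let outliers equal $1$. The fit $t_k$ is then the contaminated share of the subsample. Put $o_k=t_k/(1-t_k)$. The acceptance rate is $1$ from an outlier and $1-\theta+\theta o_k$ from a clean point. For $\ell=1$, (2) gives
$$\frac1{o_{k+1}}=\frac{(1-\theta)^2}{\theta}\cdot\frac1{o_k}+1-\theta,\qquad t_0=\theta. \tag{3}$$
One factor $1-\theta$ is the clean share of the data. The other is the price of recording a clean point only once, however many outliers it rejects. Table 1 evaluates (3).

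Table 1: Contaminated share of the subsample (%), computed from (3)

| $\theta$ | $k=1$ | $k=5$ | $k=20$ | $k=\infty$ |
|---|---|---|---|---|
| 0.30 | 18.1 | 2.5 | 0.002 | 0 |
| 0.35 | 25.7 | 9.4 | 0.47 | 0 |
| 0.40 | 33.9 | 23.0 | 15.5 | 14.3 |
| 0.45 | 42.2 | 38.2 | 37.3 | 37.3 |

At $\theta=0.4$, one point in seven remains an outlier in the limit. A cap of $\ell=2$ already suffices at this level, since $\theta_2\approx0.4450$. Further values are $\theta_3\approx0.4722$ and $\theta_5\approx0.4926$.

The successful experiments at $\theta=0.4$ in [KRMS] do not conflict with this. They also corrupt the covariates, mostly moving them outside the clean support. In their Experiment 2 with mechanism M1, for instance, $\rho=20^{-4}$.

## 6 CONCLUSION

The large-sample KRMS loop has a unique limit, and its breakdown point under response contamination is $(3-\sqrt5)/2$. Counting a few rejected candidates recovers almost all of the gap to $1/2$.

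Our results let the sample size grow before the number of rounds, and we do not give a rate in $n$. Theorem 5 concerns fixed points and does not assert that the iterates of $T_\lambda$ converge. Finite-sample bounds that are uniform in the number of rounds remain open.

## REFERENCES

[KRMS] *Kernel-Based Robust Markov Subsampling for Regularized Nonparametric Regression with Contaminated Data.* Manuscript.

M. Debruyne, A. Christmann, M. Hubert and J. Suykens. Robustness of reweighted least squares kernel based regression. *J. Multivariate Anal.* 101:447–463, 2010.

R. Douc and C. P. Robert. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* 39:261–277, 2011.

T. Gong, Q. Xi and C. Xu. Robust gradient-based Markov subsampling. *AAAI*, 2020.

T. Gong, Y. Dong, H. Chen, B. Dong and C. Li. Markov subsampling based on Huber criterion. *IEEE Trans. Neural Netw. Learn. Syst.*, 2022. arXiv:2112.06134.

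P. J. Huber. *Robust Statistics.* Wiley, 1981.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

B. Mukhoty, G. Gopakumar, P. Jain and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019. arXiv:2006.14211.

L. Peng, C. Kümmerle and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846, 2022.

R. Sine. On nonlinear contraction semigroups in sup norm spaces. *Nonlinear Anal.* 3:885–890, 1979.

P. M. Soardi. Existence of fixed points of nonexpansive mappings in certain Banach lattices. *Proc. Amer. Math. Soc.* 73:25–29, 1979.

## A MAIN TOOLS FOR THEORETICAL RESULTS

Throughout, put
$$b=Bd_+,\qquad D=2M/d_-,\qquad \mathcal B=\{g\in\mathcal H:\|g\|_K\le M/\sqrt\lambda\}.$$
The variable $y/d(x)$ has conditional density at most $b$, and $w_f\le D$ for $f\in\mathcal I$. Let $\psi_f(r)=r\,h_f(|r|)$, with $\psi_f(0)=0$.

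### A.1 KNOWN RESULTS

We use the theorem of Sine (1979) and Soardi (1979): for a probability measure $\mu$, every 1-Lipschitz map of a closed order interval of $L^\infty(\mu)$ into itself has a fixed point.

We also use a standard consequence of symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). If $\chi(z,t)$ is $\Lambda(z)$-Lipschitz in $t$, then
$$\mathbb E\sup_{g\in\mathcal B}\big|(\mathcal P_N-\mathcal P)\chi(z,g(x))\big|\le\frac C{\sqrt N}\Big(\frac{\|\Lambda\|_{L^2(\mathcal P)}}{\sqrt\lambda}+\|\chi(\cdot,0)\|_{L^2(\mathcal P)}\Big), \tag{4}$$
where $C$ depends only on $M$ and $K$.

### A.2 PROPERTIES OF THE WEIGHTS

**Lemma 1.** *Let $W>0$ satisfy $\Pr(W\le t)\le C_0t$ for all $t>0$. Define $a,h,\psi$ as above, with $W$ in place of $w_f$.*

*(i) The function $\psi$ is odd, continuous and nondecreasing. On $(0,\infty)$ it is positive and concave with limit $1$, and $h$ is nonincreasing.*

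*(ii) $\mathbb E(s\vee W)^{-1}\le h(s)\le\min\big\{1/s,\ \ell C_0\big(1+\log_+\tfrac1{C_0s}\big)\big\}$.*

*(iii) If also $\Pr(W'\le t)\le C_0t$ for all $t>0$, then $\mathbb Eh(W')\le2\ell C_0$ and $\mathbb Eh(W')^2\le5\ell^2C_0^2$.*

*Proof.* Both $a$ and $\Phi$ are concave and increase from $0$ to $1$, which gives (i). For (ii), use $a\le\Phi(a)\le\min(1,\ell a)$ and
$$\frac{a(s)}s=\int_s^\infty\frac{\Pr(W\le t)}{t^{2}}\,dt\le\int_s^\infty\frac{\min(1,C_0t)}{t^{2}}\,dt .$$
For (iii), $C_0W'$ is stochastically larger than a uniform variable on $[0,1]$. Integrate the bound in (ii). $\square$

The lemma applies to $w_f$, also conditionally on $x$, with $C_0=2b$. Thus, for $f\in\mathcal I$,
$$1/D\le H_f(x):=\mathbb E\{h_f(w_f)\mid x\}\le4\ell b . \tag{5}$$

The next lemma is the basis of the convergence proof. It says that shifting a residual by $\Delta$ outweighs any change of size $\Delta$ in the distribution of the scores.

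**Lemma 2.** *Let $f,g\in\mathcal I$ with $\|f-g\|_d\le\Delta\le D$. Then $\psi_g(r+\Delta)\ge\psi_f(r)$ for every real $r$. For $r>0$,*
$$\psi_g(r+\Delta)-\psi_f(r)\ge\frac\Delta{2D}\Big\{\frac{\mathbb E(w_f-r)_+}D\Big\}^\ell .$$

*Proof.* Let $r>0$, $u=r\vee w_f$ and $e=\mathbb E(w_f-r)_+/D$. Since $(r+\Delta)\vee w_g\le u+\Delta$,
$$a_g(r+\Delta)-a_f(r)\ge\mathbb E\Big(\frac{r+\Delta}{u+\Delta}-\frac ru\Big)=\mathbb E\frac{\Delta(u-r)}{u(u+\Delta)}\ge\frac{\Delta e}{2D}.$$
Also $1-a_f(r)\ge e$, and $\Phi(a')-\Phi(a)\ge(a'-a)(1-a)^{\ell-1}$ for $a\le a'\le1$. This proves the second claim.

For $-\Delta\le r\le0$, the first claim follows from the signs. For $r<-\Delta$, apply the positive case at $-r-\Delta$ with $f$ and $g$ exchanged, and use oddness. $\square$

### A.3 A SHARP INEQUALITY

**Lemma 3.** *Let $U,U'$ be independent copies of a positive integrable random variable. Then*
$$\mathbb E\frac{U^2}{U\vee U'}\ge c_*\,\mathbb EU .$$
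*Equality holds when $\log U$ has density proportional to $e^{-s/2}\cos(\omega s)$ on $[-L,L]$, where $\omega=\sqrt3/2$ and $L=2\pi/\sqrt{27}$.*

*Proof.* By truncation and dominated convergence, we may assume $|\log U|\le j$ for some $j\ge3$. Put $\nu(ds)=e^{s/2}\Pr(\log U\in ds)$. Symmetrizing in $U$ and $U'$ gives
$$1-\frac{\mathbb E\{U^2/(U\vee U')\}}{\mathbb EU}=\mathcal J(\nu):=\frac{\iint(e^{-|s-s'|/2}-e^{-3|s-s'|/2})\,d\nu\,d\nu}{\iint2\cosh\{(s-s')/2\}\,d\nu\,d\nu}.$$
The ratio is unchanged when $\nu$ is translated or multiplied by a constant. We must show that its maximum is $\gamma:=1-c_*=1/(2e^L+1)$.

*Step 1: the candidate.* If $\zeta''=-\frac34\zeta$, $c>0$ and $|s|\le l$, integration by parts gives
$$\int_{-l}^le^{-c|s-s'|}\zeta(s')\,ds'=\frac{2c\,\zeta(s)-\{c\zeta(l)+\zeta'(l)\}e^{-c(l-s)}-\{c\zeta(-l)-\zeta'(-l)\}e^{-c(l+s)}}{c^2+3/4}. \tag{6}$$
The coefficient of $\zeta(s)$ equals $1$ for both $c=1/2$ and $c=3/2$.

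Take $\zeta=\cos(\omega s)$ and $l=L$, so that $\zeta(L)=1/2$ and $\zeta'(L)=-3/4$. Integrating the numerator kernel against $\zeta$ gives $e^{-L/2}\cosh(s/2)$. Integrating the denominator kernel gives $(2e^{L/2}+e^{-L/2})\cosh(s/2)$. Hence $\mathcal J=\gamma$, which proves the equality statement.

*Step 2: a maximizer has short support.* By weak compactness, $\mathcal J$ has a maximizer $\nu$ among probability measures on $[-j,j]$. Its value satisfies $\gamma'\ge\gamma>1/8$. Put
$$\kappa(u)=2\gamma'\cosh(u/2)-e^{-|u|/2}+e^{-3|u|/2},\qquad\phi=\kappa*\nu .$$
The quadratic form with kernel $\kappa(s-s')$ is nonnegative on positive measures on $[-j,j]$ and vanishes at $\nu$. Adding a small point mass shows that $\phi\ge0$ on $[-j,j]$. Since $\int\phi\,d\nu=0$, we have $\phi=0$ on the support of $\nu$.

Let $s,s'$ lie in the support, and let $\nu_1,\nu_2$ be the normalized restrictions of $\nu$ to small neighborhoods of them. The measure $\nu+t(\nu_1-\nu_2)$ is positive for small $t>0$, so the form is nonnegative at $\nu_1-\nu_2$. Shrinking the neighborhoods gives $\kappa(s-s')\le\kappa(0)$. For $|u|\ge4$, however,
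$$\kappa(u)-\kappa(0)\ge\tfrac14(\cosh2-1)-e^{-2}>0 .$$
After a translation, we may therefore assume that the convex hull of the support is $[-l,l]$ with $l<2$. The translated measure is still a maximizer, so every point of its support is a local minimum of $\phi$.

*Step 3: the support is an interval.* The corner of $\kappa$ at zero gives $\phi'(s+)-\phi'(s-)=-2\nu(\{s\})$. At a local minimum the left side is nonnegative. Thus $\nu$ has no atoms, $l>0$, and $\phi=\phi'=0$ on the support.

On a gap in the support, $e^{3s/2}\phi(s)$ would be a cubic polynomial in $e^s$ with positive leading coefficient. It would have a double zero at each end of the gap, which is impossible. So the support is $[-l,l]$.

*Step 4: identification.* In the sense of distributions,
$$(\partial^2-\tfrac14)(\partial^2-\tfrac94)\phi=-2(\partial^2+\tfrac34)\nu .$$
Since $\phi=0$ on $[-l,l]$, the measure $\nu$ has a density $\zeta=C\cos(\omega s+\alpha)$ there. By positivity, we may take $C>0$ and $\alpha\pm\omega l\in[-\pi/2,\pi/2]$.

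The coefficients of $e^{\pm3s/2}$ in $\phi$ must vanish. By (6), this means $\zeta'(\pm l)=\mp\frac32\zeta(\pm l)$, that is, $\tan(\alpha\pm\omega l)=\pm\sqrt3$. Hence $\alpha=0$ and $l=L$, and Step 1 gives $\gamma'=\gamma$. $\square$

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOF OF VALIDITY OF THE POPULATION RECURSION

*Proof of Theorem 1.* Assume (a) first. Comparison with $g=0$ in (1) shows that every fit lies in $\mathcal B$. By the uniform law of large numbers, $\|d_N-d\|_\infty\to0$ in probability. We may therefore assume $d_-/2\le d_N\le2d_+$, so that all scores are at most $C/\sqrt\lambda$.

*Step 1: small scores are rare.* Let $\chi_s(z,t)=\min\{1,(2-|y-t|/s)_+\}$. For every $g$, we have $\mathcal P\chi_s(z,g(x))\le4Bs$. For $s\le1$, (4) and Markov's inequality show that the uniform deviation over $\mathcal B$ exceeds $s$ with probability at most $C/(s^2\sqrt{N\lambda})$.

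The sum of these probabilities over $s=2^i\tau\le1$, $i\ge0$, tends to zero. No score is below $\tau$. Hence, with probability tending to one, in every round
$$\mathcal P_N(\hat w\le t)\le Ct\qquad\text{for all }t>0. \tag{7}$$
We work on this event, which can be taken to depend only on the data.

*Step 2: one round.* Condition on the data and the previous fit. Define $\hat a$ and $\hat h$ by (2), using $\hat w$ and $\mathcal P_N$. The accepted states have transition density
$$J(z,z')=\frac{\min\{1,\hat w(z)/\hat w(z')\}}{\hat a(\hat w(z))}$$
with respect to $\mathcal P_N$. This chain is reversible for $\pi\propto\{\hat a(\hat w)/\hat w\}\mathcal P_N$. Given $z_t$, the count $G_t$ is geometric with parameter $\hat a=\hat a(\hat w(z_t))$ and is independent of $z_{t+1}$ (Douc & Robert, 2011, Lemma 1). Therefore $\mathbb E(\mu_t\mid z_t)=\Phi(\hat a)/\hat a$, and the weighted stationary law is $\hat\Pi\propto\hat h(\hat w)\mathcal P_N$.

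By (7) and Lemma 1(ii), at every data point
$$c\sqrt\lambda\le\hat a(\hat w)/\hat w\le C\log(1/\tau). \tag{8}$$
It follows that $J\ge\varepsilon:=c'\sqrt\lambda/\log(1/\tau)$. By Doeblin's argument, the chain $(z_t,\mu_t)$ is within $(1-\varepsilon)^i$ of stationarity in total variation after $i$ steps, from any state. Expanding the square then shows that an $n$-term average of a bounded Hilbert-valued function has mean squared error $O(1/(n\varepsilon))$.

Write $K_x=K(x,\cdot)$ and
$$\mathcal L_g(z)=\{y-g(x)\}^2=\big\langle(1,-g)^{\otimes2},(y,K_x)^{\otimes2}\big\rangle .$$
Apply the preceding bound to $\mu_t(y_t,K_{x_t})^{\otimes2}$ and to $\mu_t\in[1,\ell]$. The weighted empirical law $\hat S$ of the subsample then satisfies
$$\sup_{g\in\mathcal B}|(\hat S-\hat\Pi)\mathcal L_g|=O_p\big(\lambda^{-1}(n\varepsilon)^{-1/2}\big)=o_p(1). \tag{9}$$

*Step 3: the weights converge.* Let $f=f^{(k-1)}$. Assume inductively that $\mathcal P_N\big|[\hat f^{(k-1)}]-f\big|=o_p(1)$. Since $f$ is a conditional mean of a continuous law on $[-M,M]$, we have $|f|<M$ almost everywhere. Hence $\mathcal P_N(|\hat w-w_f|>\delta)=o_p(1)$ for each $\delta>0$.

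The map $t\mapsto s/(s\vee t)$ is bounded and Lipschitz, so $\hat a(s)\to a_f(s)$ in probability. By monotonicity and continuity, the convergence is locally uniform in $s>0$. Thus $\hat h(\hat w)-h_f(w_f)$ tends to zero in $\mathcal P_N$-measure. Both terms have $\mathcal P_N$-second moments of order $O_p(1)$, by (7) and Lemma 1(iii). Consequently
$$\mathcal P_N|\hat h(\hat w)-h_f(w_f)|=o_p(1).$$
This gives $(\hat\Pi-\mathcal P_f)\varphi=o_p(1)$ for each fixed bounded $\varphi$. Using (4) with $\chi=h_f(w_f(z))(y-[t])^2$, it also gives
$$\sup_{g\in\mathcal B}|(\hat\Pi-\mathcal P_f)\mathcal L_{[g]}|=o_p(1). \tag{10}$$

*Step 4: the fit converges.* Write $\hat f=\hat f^{(k)}$ and fix $g\in\mathcal H$, which eventually lies in $\mathcal B$. Truncation does not increase the loss. By (9), (10) and the optimality of $\hat f$,
$$\mathcal P_f\mathcal L_{[\hat f]}\le\hat S\mathcal L_{\hat f}+o_p(1)\le\hat S\mathcal L_g+\lambda\|g\|_K^2+o_p(1)=\mathcal P_f\mathcal L_g+o_p(1).$$
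Since $Tf$ is the regression function of $\mathcal P_f$,
$$\|[\hat f]-Tf\|^2_{L^2(\mathcal P_f)}\le\|g-Tf\|^2_{L^2(\mathcal P_f)}+o_p(1).$$
By (5), this norm is equivalent to that of $L^2(\mathcal P_X)$. Condition 3 now yields the asserted convergence. Applying (4) to $\chi=|[t]-Tf(x)|$ gives the induction hypothesis for the next round.

The pilot is handled by the same argument, with unit weights and independent draws. For the contaminated share, attach to each observation its mixture label, and apply Steps 2 and 3 to the indicator of that label.

*Step 5: no floor.* Under (b), the floor $\tau=n^{-2}$ satisfies (a). Run the algorithms with and without this floor on the same random numbers. The floored chain always accepts a candidate with $\hat w=\tau$, so the two runs agree until it visits such a point.

The chain starts from $\mathcal P_N$. By (8) and the invariance of $\pi$, each $z_t$ has density at most $C/\varepsilon$ with respect to $\mathcal P_N$. By (7), a visit occurs in a given round with probability $O(n\tau/\varepsilon)=O(1/(n\varepsilon))\to0$. $\square$

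In case (b) we also have $J\le C/(\tau\sqrt\lambda)$ for the floored chain. A point is therefore accepted twice in a round with probability $O(n^4/(N\sqrt\lambda))\to0$. The conclusion is unchanged if repeated points are forbidden.

### B.2 PROOF OF GLOBAL CONVERGENCE

*Proof of Theorem 2.* Put $r_f=\{y-f(x)\}/d(x)$. Since $(Tf-f)/d=\mathbb E\{\psi_f(r_f)\mid x\}/H_f$, the fixed points of $T$ are the solutions of
$$\mathbb E\{\psi_f(r_f)\mid x\}=0\quad\text{almost everywhere}. \tag{11}$$

*Existence.* Define
$$\Gamma_f(t,x)=t+\frac1{2b}\,\mathbb E\{\psi_f(y/d-t)\mid x\}.$$
The function $\psi_f$ has total variation $2$, and $y/d$ has conditional density at most $b$. The expectation is therefore $2b$-Lipschitz in $t$, so $\Gamma_f$ is nondecreasing in $t$. Also $\Gamma_f(M/d,x)\le M/d$ and $\Gamma_f(-M/d,x)\ge-M/d$. Hence $f/d\mapsto\Gamma_f(f/d,\cdot)$ maps the order interval $[-M/d,M/d]$ into itself.

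If $\|f-g\|_d=\Delta$, monotonicity and Lemma 2 give
$$\Gamma_g(g/d,x)\le\Gamma_g(f/d+\Delta,x)\le\Gamma_f(f/d,x)+\Delta .$$
The map is thus 1-Lipschitz. By the Sine–Soardi theorem it has a fixed point $f_*/d$, and $f_*$ solves (11).

*Contraction.* Write $r=r_{f_*}$, $\psi=\psi_{f_*}$ and $\bar w=\operatorname{ess\,sup}|r|$. Given $x$, we have $|r|>1/(4b)$ with probability at least $1/2$. Moreover $D\ge1/(2b)$ and $\psi(1/(4b))\ge1/(4bD)$. By (11),
$$\Pr(r>0\mid x)\ge\mathbb E\{\psi(r)_+\mid x\}=\tfrac12\mathbb E\{|\psi(r)|\mid x\}\ge\frac1{16bD}.$$
Put $s_1=\bar w-1/(32b^2D)$. The density bound and the definition of $\bar w$ give
$$\Pr(0<r\le s_1\mid x)\ge\frac1{32bD},\qquad e_1:=\frac{\mathbb E(|r|-s_1)_+}D>0. \tag{12}$$

Let $g\in\mathcal I$ and $\Delta=\|g-f_*\|_d$. We claim that
$$(r+\Delta)\,h_g(w_g)\ge\psi(r)+\frac{\Delta e_1^\ell}{2D}\,\mathbf 1\{0<r\le s_1\}. \tag{13}$$
There are three cases.

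- If $r>0$, then $w_g\le r+\Delta$. Since $h_g$ is nonincreasing, the left side is at least $\psi_g(r+\Delta)$, and Lemma 2 applies.
- If $-\Delta\le r\le0$, the left side is nonnegative and the right side is nonpositive.
- If $r<-\Delta$, then $w_g\ge|r+\Delta|$. The left side is again at least $\psi_g(r+\Delta)\ge\psi(r)$.

Take conditional expectations in (13) and divide by $H_g(x)$. By (5), (11) and (12),
$$\frac{Tg-f_*}d+\Delta\ge c\Delta,\qquad c=\frac{e_1^\ell}{256\,\ell\,b^2D^2}\in(0,1).$$
The same argument applied to $-y$ gives $(Tg-f_*)/d\le(1-c)\Delta$. This proves the contraction, and uniqueness follows. $\square$

### B.3 PROOFS OF THE GENERALIZATION BOUND AND THE BREAKDOWN POINT

In this subsection $a$, $h$, $\psi$ and $w$ refer to $f_*$. Put $v=(f_*-f_0)/d$, $\eta=\epsilon/d$ and $\Phi_0=\Phi(1-\theta)=1-\theta^\ell\ge1/2$.

*Proof of Theorem 3.* A clean point has score at most $V+|\eta|$. Keeping only the clean points in (2) and using Jensen's inequality gives $a(r)\ge(1-\theta)r/(r\vee V+s_0)$. By the concavity of $\Phi$,
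$$\psi(r)\ge\frac{\Phi_0\,r}{r\vee V+s_0}\qquad(r\ge0). \tag{14}$$
For $\mathcal F_X$-almost every $x$, the conditional odds of contamination are $\theta q(x)/(1-\theta)$. Since $|\psi|\le1$, (11) gives
$$\big|\mathbb E_{\mathcal F}\{\psi(v-\eta)\mid x\}\big|\le\frac{\theta\rho}{1-\theta}=R\,\Phi_0 . \tag{15}$$
Assume $V>0$ and fix $x$ with $0<v=v(x)\le V$. Negative values are treated in the same way.

(i) We have
$$\psi(v-\eta)\ge\Phi_0\,\frac{v-\eta_+}{V+s_0}-\frac{\eta_+}v .$$
For $\eta\le v$ this follows from (14) and monotonicity. For $\eta>v$ the right side is below $-1$. The noise is centered, so $\mathbb E(\eta_+\mid x)\le s_0/2$, and (15) yields
$$R\ge\frac{v-s_0/2}{V+s_0}-\frac{s_0}v .$$
Letting $|v|$ approach $V$ gives $R\ge1-5s_0/(2V)$, which implies (i).

(ii) A symmetric unimodal law is a mixture of uniform laws on intervals $[-S,S]$. For $\eta$, the mixing variable satisfies $\mathbb E(S\mid x)=2\mathbb E(|\eta|\mid x)\le2s_0$. Given $S$, oddness and (14) give
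$$\mathbb E\psi(v-\eta)=\frac1{2S}\int_{|S-v|}^{S+v}\psi(r)\,dr\ge\frac{\Phi_0\,v}{V+S+s_0}.$$
By Jensen's inequality and (15), $v\le R(V+3s_0)$. Hence $V\le3s_0R/(1-R)$.

(iii) Outliers have $h(w)\le1/(m-V)$. Let $w'$ be an independent copy of $w$. Lemma 1(ii), restricted to pairs of clean points, and Jensen's inequality give
$$\mathbb Eh(w)\ge\mathbb E(w\vee w')^{-1}\ge\frac{(1-\theta)^2}{V+2s_0}.$$
Insert both bounds into the definition of $\theta'$. $\square$

*Proof of Theorem 4.* Choose $s$, independent of $m$, with $|\eta|\le s$. Off $A$ there are no outliers, so (11) forces $|v|\le s$ there. On $A$, (11) reads
$$\mathbb E_{\mathcal F}\{g(v-\eta)\mid x\}=0,\qquad g(t):=\beta\psi(m-t)-\psi(t). \tag{16}$$
The function $g$ is continuous and nonincreasing, with $g(0)>0>g(m/2)$. At any zero $t$ we have $\psi(t)\le\beta<1$, so $\psi$ is strictly increasing near $t$ by Lemma 1(i). Thus $g$ has a unique zero $t_m\in(0,m/2)$, and (16) forces $|v-t_m|\le s$ on $A$.

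Up to errors of $2s$, clean scores equal $0$ off $A$ and $t_m$ on $A$, while contaminated scores equal $m-t_m\ge m/2$. In particular, no score exceeds $m-t_m+2s$. Therefore
$$\psi(r)\to1\quad\text{uniformly for }r\ge m-t_m-2s. \tag{17}$$

Suppose that $t_m$ stays bounded along a subsequence. Let $W,W'$ be independent scores of clean points in $A$. They are uniformly bounded and have densities at most $2b$, so $\mathbb E(1-W/W')_+\ge c_1>0$. The outliers contribute $o(1)$ to $a(W)$. Hence
$$\mathbb Ea(W)\le(1-\theta)(1-c_1/\rho)+o(1).$$
By (16), (17) and Jensen's inequality,
$$\beta+o(1)\le\mathbb E\Phi(a(W))\le\Phi(\mathbb Ea(W)).$$
This gives $\beta<\Phi_0$, contradicting $R=\beta/\Phi_0\ge1$. So $t_m\to\infty$.

Put $o_m=t_m/(m-t_m)\le1$. The description of the scores now gives $a(t_m)=1-\theta+\theta o_m+o(1)$. Together with $g(t_m)=0$ and (17),
$$\beta=1-\theta^\ell(1-o_m)^\ell+o(1).$$
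Thus $o_m\to o_*$, as claimed.

The residual $r_{f_*}$ has mean zero under $\mathcal P_{f_*}$. If $\rho=1$, this gives $|m\theta'(f_*)-t_m|\le2s$. If $\rho>1$, the clean points off $A$ give $\mathbb Eh(w)\ge(1-\theta)^2(1-1/\rho)^2/(2s)$, while $h(w)=O(1/m)$ on the outliers. Hence $\theta'(f_*)=O(1/m)$. $\square$

*Proof of Corollary 1.* For $\rho=1$, we have $\beta<1$, and $R$ is strictly increasing in $\theta$ and equals $1$ at $\theta_\ell$. Apply Theorem 3(i) when $\theta<\theta_\ell$, and Theorem 4 with $A=\mathbb X$ otherwise. Finally,
$$1-2\theta_\ell=\theta_\ell(1-\theta_\ell)\,\theta_\ell^{\ell-1}\le2^{-\ell-1}.\qquad\square$$

### B.4 PROOF FOR ARBITRARY KERNELS

*Proof of Theorem 5.* The ball $\mathcal B$ is a compact convex subset of $C(\mathbb X)$, and $T_\lambda$ maps it into itself. If $f_i\to f$ uniformly, the weights $h_{f_i}(w_{f_i})$ converge almost everywhere. They are bounded in $L^2$ by Lemma 1(iii), so they converge in $L^1$. Thus $\mathcal P_f$ depends continuously on $f$ in total variation. The objective defining $T_\lambda$ is strongly convex, so $T_\lambda$ is continuous. Schauder's theorem gives a fixed point.

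Let $r=y-f(x)$, and let $r'$ be an independent copy. Since $d$ is constant and $\ell=1$, $f$ is a fixed point if and only if
$$\mathbb E\frac{r\,g(x)}{|r|\vee|r'|}=\lambda Z\langle f,g\rangle_K\quad\text{for all }g\in\mathcal H,\qquad Z:=\mathbb E\frac1{|r|\vee|r'|}. \tag{18}$$
Lemma 1(iii), with $C_0=2B$, gives $Z\le4B$.

(i) Take $g=f_0-f$. Since $\langle f,f_0-f\rangle_K\le\|f_0\|_K^2/4$, the right side of (18) is at most $\lambda B\|f_0\|_K^2$.

On the left, pairs whose first point is contaminated contribute at least $-\theta\rho\|g\|_{L^1(\mathcal F_X)}$. When the first point is clean, $rg=r^2-r\epsilon$. The term $-r\epsilon$ contributes at least $-\sigma$. For the term $r^2$, keep only the pairs of clean points. By Lemma 3, they contribute at least $c_*(1-\theta)^2\,\mathbb E_{\mathcal F}|r|$. Finally, $\mathbb E_{\mathcal F}|r|\ge\|g\|_{L^1(\mathcal F_X)}$ because the noise is centered. Altogether,
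$$\{c_*(1-\theta)^2-\theta\rho\}\,\|g\|_{L^1(\mathcal F_X)}\le\sigma+\lambda B\|f_0\|_K^2 .$$

(ii) Let $U$ have the extremal law in Lemma 3, and choose $p\ge2$ with $p\,\mathbb EU^2\ge e^{2L}$. Put
$$x_1=\pm U/\sqrt{p\,\mathbb EU^2},\qquad x=\big(x_1,\sqrt{1-x_1^2}\;\xi\big),$$
where the sign is fair, $\xi$ is uniform on the unit sphere of $\mathbb R^{p-1}$, and all three are independent. Then $\|x\|=1$ and $\mathbb Exx^\top=I/p$. The linear kernel therefore has $d\equiv p^{-1/2}$ on the unit sphere.

Let $\epsilon$ be uniform on $[-1,1]$ and independent of $x$. Take $y=\epsilon$ for clean points and $y=m\operatorname{sign}(x_1)+\epsilon$ for outliers. For $f=tx_1$, equation (18) holds for $g=x_2,\dots,x_p$ by symmetry. It thus reduces to
$$\Xi_m(t):=\mathbb E\frac{rx_1-\lambda t}{|r|\vee|r'|}=0 .$$
The function $\Xi_m$ is continuous, by the continuity of the weights shown above. It is negative for large $t$, because $|x_1|$ is bounded away from zero.

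Now take $t=\sqrt m$ and let $m\to\infty$. Clean residuals are $-\sqrt m\,x_1+O(1)$, and contaminated residuals are $m\operatorname{sign}(x_1)+O(\sqrt m)$. Bounded convergence and the equality case of Lemma 3 give
$$\Xi_m(\sqrt m)\to\{\theta-c_*(1-\theta)^2\}\,\mathbb E|x_1|-\lambda(1-\theta)^2\,\mathbb E\frac1{|x_1|\vee|x_1'|}.$$
The limit is positive for all sufficiently small $\lambda$. For such $\lambda$ and all large $m$, there is then a fixed point $tx_1$ with $t>\sqrt m$. Its $L^1$ error tends to infinity. $\square$
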